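# A Short Proof of Strong Convergence for the Inertial Viscosity Method of Hanjing, Bussaban and Suantai

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Bussaban and Suantai proved that their accelerated viscosity fixed point method converges strongly in a real Hilbert space, for nonexpansive operators that have a common fixed point and satisfy condition (Z). We give a short, self-contained proof of this theorem under the same conditions on the operators and parameters. We weight the distance to the expected limit by the partial sums of the viscosity parameters and examine only steps at which the weighted sequence increases. At these steps, one inequality gives boundedness, vanishing residuals and the final contradiction. The proof needs no preliminary bound on the iterates, no recursion for the squared distance, and none of the lemmas of Xu, Maingé or Saejung–Yotkaew. We also recover the convergence theorem for the associated forward–backward method.

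**Keywords:** Hilbert space; common fixed points; viscosity approximation; inertial technique; condition (Z); forward–backward algorithm

**MSC:** 47H10; 47J25; 65K05; 90C25

## 1. Introduction

A standard way to recover an image from a blurred and noisy observation $b\in\mathbb R^m$ is to solve the LASSO problem [1]:

$$\min_{x\in\mathbb R^n}\ \|Bx-b\|_2^2+\rho\|x\|_1, \tag{1}$$

where $B$ models the blur and $\rho>0$. This is an instance of the convex problem

$$\min_{x\in\mathcal H}\ \phi_1(x)+\phi_2(x) \tag{2}$$

on a Hilbert space $\mathcal H$, with $\phi_1$ smooth and $\phi_2$ possibly nonsmooth. Its solutions are the fixed points of $prox_{c\phi_2}(I-c\nabla\phi_1)$ for any $c>0$. Iterating this operator gives forward–backward splitting [2], and adding an inertial step leads to FISTA [3].

In infinite dimensions, forward–backward iterates need not converge in norm. In 2000, Moudafi [4] obtained strong convergence for a nonexpansive operator by mixing it with a contraction $g$. Takahashi [5] later treated countable families of operators through the scheme

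$$x_{k+1}=\alpha_kg(x_k)+(1-\alpha_k)T_kx_k. \tag{3}$$

In 2022, Hanjing, Bussaban and Suantai [6] added an inertial step and two intermediate averages to (3). Their main result [6, Theorem 5] is the strong convergence of the resulting method, recalled below as Algorithm 1, under condition (Z).

The usual proofs of such theorems have three stages. One first bounds the iterates by induction. One then derives a recursion

$$A_{k+1}\le(1-t_k)A_k+t_kB_k \tag{4}$$

for the squared distance $A_k$ to the expected limit. Finally, one applies convergence lemmas to (4). The existing arguments differ mainly in the last stage.

- Aoyama, Kimura and Kohsaka [7] treat Halpern iteration under condition (Z) by combining the lemmas of Xu [8] and Maingé [9], with a case distinction on whether $\{A_k\}$ converges. Viscosity versions are given in [10,11]. Reducing Algorithm 1 to such a theorem would leave the three stages inside the cited result.
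- The proof in [6] uses a lemma of Saejung and Yotkaew [12], which packages this case distinction. A recent lemma in the same spirit is [13, Lemma 3.1].
- Another known variant keeps the negative residual term, divided by $t_k$, inside $B_k$ and estimates $\limsup B_k$ along a subsequence attaining it. This avoids cases, but it still needs the first two stages and Xu's lemma.

In this paper, we prove [6, Theorem 5] without these three stages. If $d_k$ is the distance from $x_k$ to the expected limit and $d_k\not\to0$, then for small $\varepsilon>0$ the sequence

$$(\alpha_1+\dots+\alpha_{k-1})(d_k-\varepsilon)$$

is unbounded above. It therefore increases to a positive value infinitely often. At those steps the triangle inequality gives a single estimate, (12) below, from which the theorem follows.

Several ingredients are borrowed. Looking at indices of increase is Maingé's idea [9], and weighting a recursion by a divergent factor is classical. Dividing the residual by $\alpha_k$ comes from the third variant above, whose origin we have not traced. The way we apply condition (Z) to a subsequence is that of [7, Lemma 3.6]. Our contribution is to select the indices for the weighted, unsquared distance before anything is known about boundedness. We have not found this argument in the literature.

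Section 2 fixes notation and proves the selection lemma. Section 3 contains the main proof and its consequence for Problem (2). Section 4 returns to Problem (1), and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

- $\mathcal H$ is a real Hilbert space, and $I$ is its identity operator;
- $Fix(T)$ is the fixed point set of an operator $T$;
- $P_C$ is the metric projection onto a nonempty closed convex set $C$;
- $\to$ and $\rightharpoonup$ stand for norm and weak convergence.

An operator is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\eta$-Lipschitz for some $\eta<1$. A sequence of operators $\{T_k\}$ satisfies *condition (Z)* [14] if, for each bounded sequence $\{v_k\}$ with $\|v_k-T_kv_k\|\to0$, all weak cluster points of $\{v_k\}$ lie in $\bigcap_kFix(T_k)$.

We use the following textbook facts [15]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences. The fixed point set of a nonexpansive operator on $\mathcal H$ is closed and convex. The projection $P_C$ is nonexpansive, and $\langle a-P_Ca,\,v-P_Ca\rangle\le0$ for $a\in\mathcal H$ and $v\in C$. For $a,b\in\mathcal H$ and $t\in[0,1]$,

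$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2. \tag{5}$$

**Lemma 1.** *Let $\alpha_k>0$ and $s_k:=\alpha_1+\dots+\alpha_k\to\infty$. If a sequence $d_k\ge0$ does not tend to $0$, then there are $\varepsilon>0$ and an infinite set $K\subset\mathbb N$ such that*

$$d_{k+1}>\varepsilon\quad\text{and}\quad d_{k+1}\ge\Big(1-\frac{\alpha_k}{s_k}\Big)d_k\qquad(k\in K).$$

**Proof.** Take $0<\varepsilon<\limsup_k d_k\le\infty$, and put $q_k=s_{k-1}(d_k-\varepsilon)$, with $s_0=0$. Then $\{q_k\}$ is unbounded above. Hence the set $K=\{k:q_{k+1}>\max\{q_k,0\}\}$ is infinite, since otherwise $\max\{q_k,0\}$ would eventually be nonincreasing. For $k\in K$, the inequality $q_{k+1}>0$ gives $d_{k+1}>\varepsilon$, and $q_{k+1}>q_k$ gives $s_kd_{k+1}>(s_k-\alpha_k)d_k$. $\square$

## 3. Main Results

We work under the assumptions of [6]:

- $g:\mathcal H\to\mathcal H$ is a contraction with constant $\eta\in(0,1)$;
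- each $T_k:\mathcal H\to\mathcal H$ is nonexpansive;
- $\{T_k\}$ satisfies condition (Z);
- $\Gamma:=\bigcap_{k=1}^\infty Fix(T_k)\ne\emptyset$.

---

**Algorithm 1** (AVFPM [6]).

**Initialization:** Fix $x_0,x_1\in\mathcal H$ and sequences $\{\alpha_k\},\{\beta_k\},\{\gamma_k\}\subset(0,1)$, $\{\lambda_k\}$ and $\{\sigma_k\}$ such that, for some constants $a_1,\dots,a_5$,

$$\alpha_k+\beta_k+\gamma_k=1,\qquad\alpha_k\to0,\qquad\sum_{k=1}^\infty\alpha_k=\infty,$$

$$0<a_1\le\lambda_k\le a_2<1,\qquad0<a_3\le\sigma_k\le a_4<1,\qquad0<a_5\le\gamma_k.$$

Fix also a bounded sequence $\mu_k\ge0$ and a sequence $\tau_k>0$ with $\tau_k/\alpha_k\to0$. For $k=1,2,\dots$, perform the following steps.

**Step 1.** Put $\theta_k=\min\{\mu_k,\ \tau_k/\|x_k-x_{k-1}\|\}$ if $x_k\ne x_{k-1}$, and $\theta_k=\mu_k$ otherwise.

**Step 2.** Put

$$\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ z_k=(1-\lambda_k)w_k+\lambda_kT_kw_k,\\ y_k=(1-\sigma_k)T_kw_k+\sigma_kT_kz_k,\\ x_{k+1}=\alpha_kg(w_k)+\beta_kT_kz_k+\gamma_kT_ky_k.\end{cases} \tag{6}$$

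---

**Theorem 2** ([6, Theorem 5]). *Under the assumptions above, the sequence $\{x_k\}$ of Algorithm 1 converges strongly to the unique point $a^*\in\Gamma$ with $a^*=P_\Gamma g(a^*)$.*

**Proof.** The contraction $P_\Gamma g$ has a unique fixed point $a^*$. The coefficients in each line of (6) sum to one, so moving the origin to $a^*$ preserves the algorithm and the hypotheses. We may thus assume $a^*=0$. With $u:=g(0)$, we then have

$$\|T_kv\|\le\|v\|,\quad\|g(v)-u\|\le\eta\|v\|\quad(v\in\mathcal H),\qquad\langle u,v\rangle\le0\quad(v\in\Gamma). \tag{7}$$

*Estimates for one step.* Put $r_k=\|w_k-T_kw_k\|$ and $\delta_k=\|w_k\|-\|z_k\|$. By (7) we have $\delta_k\ge0$, and (5) gives

$$\lambda_k(1-\lambda_k)r_k^2\le\|w_k\|^2-\|z_k\|^2\le2\|w_k\|\delta_k. \tag{8}$$

By (7) again, $\|T_kz_k\|\le\|w_k\|$ and $\|T_ky_k\|\le\|y_k\|\le\|w_k\|-\sigma_k\delta_k$. Therefore

$$\|x_{k+1}-\alpha_ku\|\le\big(1-(1-\eta)\alpha_k\big)\|w_k\|-\gamma_k\sigma_k\delta_k. \tag{9}$$

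Since $\|T_kv-w_k\|\le\|v-w_k\|+r_k$ for every $v$, the points $z_k$, $T_kz_k$, $y_k$, $T_ky_k$ lie within $r_k$, $2r_k$, $2r_k$, $3r_k$ of $w_k$, respectively. Hence

$$\|x_{k+1}-w_k\|\le\alpha_k\|g(w_k)-w_k\|+3r_k. \tag{10}$$

*The key inequality.* Suppose that $x_k\not\to0$, and take $s_k$, $\varepsilon$ and $K$ from Lemma 1 with $d_k=\|x_k\|$. Step 1 ensures $\|w_k-x_k\|\le\tau_k$. For $k\in K$, put $e_k=x_{k+1}/\|x_{k+1}\|$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\Big(1-\frac{\alpha_k}{s_k}\Big)\|w_k\|-\tau_k\ \le\ \|x_{k+1}\|=\langle x_{k+1},e_k\rangle\ \le\ \|x_{k+1}-\alpha_ku\|+\alpha_k\langle u,e_k\rangle. \tag{11}$$

Inserting (9) and dividing by $\alpha_k$, we obtain

$$\Big(1-\eta-\frac1{s_k}\Big)\|w_k\|+\frac{\gamma_k\sigma_k}{\alpha_k}\,\delta_k\ \le\ \langle u,e_k\rangle+\frac{\tau_k}{\alpha_k}\qquad(k\in K). \tag{12}$$

*The contradiction.* Let $k\to\infty$ in $K$. The right side of (12) is bounded, $1/s_k\to0$, and $\gamma_k\sigma_k\ge a_5a_3>0$. So $w_k$ is bounded and $\delta_k=O(\alpha_k)\to0$ along $K$. Then (8) gives $r_k\to0$, and (10) gives $x_{k+1}-w_k\to0$.

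After shrinking $K$ to an infinite subset, we may assume that $w_k\rightharpoonup v$ and $\|w_k\|\to\ell$ along $K$. Then also $x_{k+1}\rightharpoonup v$ and $\|x_{k+1}\|\to\ell$, so $\ell\ge\varepsilon$ and $e_k\rightharpoonup v/\ell$.

The sequence equal to $w_k$ for $k\in K$ and to $0\in\Gamma$ for $k\notin K$ is bounded, and its residuals tend to zero. Thus $v\in\Gamma$ by condition (Z). Dropping the nonnegative second term of (12) and passing to the limit, we get from (7)

$$0<(1-\eta)\ell\le\frac{\langle u,v\rangle}{\ell}\le0,$$

which is impossible. Hence $x_k\to0=a^*$. $\square$

**Remark 3.** The inertial rule is used only through $\|w_k-x_k\|=o(\alpha_k)$, and the bounds $a_1,\dots,a_5$ only to show that $r_k\to0$. By (8) and (12), along $K$ we have

$$r_k^2=O\Big(\frac{\alpha_k}{\gamma_k\sigma_k\lambda_k(1-\lambda_k)}\Big).$$

The bounds $a_1,\dots,a_5$ can therefore be replaced by $\lambda_k\in(0,1)$, $\sigma_k\in(0,1]$ and the requirement that this ratio tend to zero.

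We now turn to Problem (2). We keep the contraction $g$ and assume the following:

- $\phi_1:\mathcal H\to\mathbb R$ is convex and differentiable, with $L$-Lipschitz gradient for some $L>0$;
- $\phi_2:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous;
- $\Omega:=Argmin(\phi_1+\phi_2)\ne\emptyset$;
- $c_k\in(0,2/L)$ and $\inf_kc_k>0$.

The last assumption includes the step sizes of [6], which converge to a positive limit.

---

**Algorithm 2** (AVFBM [6]). Run Algorithm 1 with $T_k=prox_{c_k\phi_2}(I-c_k\nabla\phi_1)$.

---

**Theorem 4** (cf. [6, Theorem 6]). *Under these assumptions, the sequence $\{x_k\}$ of Algorithm 2 converges strongly to the unique point $a^*\in\Omega$ with $a^*=P_\Omega g(a^*)$.*

**Proof.** It is standard [15] that for $0<c_k<2/L$ the operator $T_k$ is nonexpansive and $Fix(T_k)=\Omega$. By Theorem 2, it remains to check condition (Z).

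Let $\{v_k\}$ be bounded, put $p_k=T_kv_k$, and suppose that $v_k-p_k\to0$. Write $F=\phi_1+\phi_2$. The optimality condition defining $p_k$ gives

$$\xi_k:=\frac{v_k-p_k}{c_k}+\nabla\phi_1(p_k)-\nabla\phi_1(v_k)\in\partial F(p_k),$$

and $\|\xi_k\|\le(1/c_k+L)\|v_k-p_k\|\to0$. For $a\in\Omega$, it follows that

$$F(p_k)\le F(a)+\langle\xi_k,p_k-a\rangle\to\min F.$$

The sequences $\{v_k\}$ and $\{p_k\}$ have the same weak cluster points. These lie in $\Omega$ because $F$ is weakly lower semicontinuous. $\square$

## 4. Application

In Problem (1), assume $B\ne0$ and take $\phi_1(x)=\|Bx-b\|_2^2$, $\phi_2(x)=\rho\|x\|_1$ and $L=2\|B\|^2$. The objective is continuous and coercive, so $\Omega\ne\emptyset$. Theorem 4 therefore applies whenever the parameters satisfy its conditions.

For $g=\eta I$, the form of contraction used in the experiments of [6], the equation $a^*=P_\Omega(\eta a^*)$ says that $\langle a^*,v-a^*\rangle\ge0$ for all $v\in\Omega$. In this case Algorithm 2 converges to the LASSO solution of least Euclidean norm. Since the algorithm is unchanged, we refer to [6, Section 4] for numerical results.

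## 5. Conclusions

We have reproved the strong convergence theorem of Hanjing, Bussaban and Suantai under its original hypotheses. Beyond basic Hilbert space facts and the contraction principle, the proof uses only that a real sequence which is unbounded above must increase to a positive value infinitely often. Applied to the weighted distance, this observation produces inequality (12), which replaces the boundedness induction, the recursion for the squared distance and the convergence lemmas of the earlier proofs.
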